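\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\QED}{\hfill\textbf{Q.E.D.}}

\title{Anchor-Free Topic Modeling with Unscattered Topics:\\ Partial Identifiability and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Fu and Sidiropoulos showed that determinant minimization identifies correlated topics from word co-occurrences when the word-topic matrix is sufficiently scattered. That hypothesis concerns all topics at once, and a single dense background topic violates it. This paper assumes only that a subset of the topics is scattered, and allows $t$ further topics that may be dense and unidentifiable. We prove that the same criterion recovers the scattered topics exactly, up to a number of exceptions that depends only on $t$ and two scattering margins. There are no exceptions once one of the margins, $\gamma$, exceeds $t/(t+1)$, and no procedure has a smaller threshold. The case $t=0$ is the original theorem. Below the threshold, with the other margin fixed, we give procedures that miss $O(t(1-\gamma)^2)$ topics in expectation, and we prove a matching lower bound. As an application, if $t$ dense random topics are added to sparse random ones, all but $6t$ of the sparse topics are identifiable with a vocabulary of size linear in the number of topics.
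\end{abstract}

\section{Introduction}

A topic model describes each document as a mixture of a few probability mass functions (PMFs) over a vocabulary \cite{lda}. Fitted topics can be interpreted only to the extent that the data determine them. Early guarantees of this kind required an anchor word for each topic, that is, a word used by no other topic \cite{agm,arora13}. Huang, Fu and Sidiropoulos \cite{hfs} replaced anchor words by the much weaker \emph{sufficiently scattered} condition. Their result uses only second moments and allows the topics to be correlated.

The condition is still demanding in one respect. In a model with $F$ topics, \emph{every} topic must give probability zero to at least $F-1$ words (see, e.g., \cite{bgs}). A topic that describes general language or writing style need not avoid any word. One such topic puts the model outside the theorem, even when hundreds of other topics are well scattered. One would expect a few bad topics to do only limited damage. This is not obvious, because the determinant couples all topics, and an error in one of them can move all the others.

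\paragraph{Contributions.}
We introduce a scattering condition for a subset of the topics. For the full set it is exactly the condition of \cite{hfs}. Every scattered subset has two margins, $\sigma<1$ and $\gamma>0$. Let $t$ be the number of topics outside the subset.

First, we extend the main theorem of \cite{hfs} without changing its criterion. Every optimal solution contains all scattered topics if $\gamma>t/(t+1)$. For any $\gamma>0$, the number of scattered topics that it misses is bounded independently of $F$ and of the vocabulary size. Throughout, a topic counts as missed unless it is returned exactly.

Second, we give two procedures with much smaller loss. One misses at most $3t/(1-\sigma^2)$ topics, however small $\gamma$ is. The other is a weighted version of the determinant criterion, whose expected loss decays like $t(1-\gamma)^2$ as $\gamma\to1$.

Third, we show that the threshold $t/(t+1)$, the order $t/(1-\sigma^2)$ and the order $t(1-\gamma)^2$ are each optimal among all procedures. The lower bounds hold even when the whole distribution of the documents is known.

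\section{Background}

Let $C\in\R^{V\times F}$ be the word-topic matrix, with $C\ge0$ and $C^T\one=\one$. A document with topic weights $w$ has word distribution $Cw$, and the co-occurrence matrix is
\[
P=CEC^T,\qquad E=\mathbb{E}\{ww^T\}.
\]
As in \cite{hfs}, we assume throughout that $P$ is known and has rank $F$. Our recovery results hold for every nonsingular symmetric $E$. The criterion of \cite{hfs} is
\begin{equation}\label{eq:det}
\underset{\tilde C\in\R^{V\times F},\ \tilde E\in\R^{F\times F}}{\text{minimize}}\ |\det\tilde E|
\quad\text{subject to}\quad P=\tilde C\tilde E\tilde C^T,\ \ \tilde C^T\one=\one,\ \ \tilde C\ge0 .
\end{equation}

\begin{Assumption}[sufficiently scattered]\label{as:ssc}
If $Cx\ge0$, then $\|x\|_2\le\one^Tx$, with equality only when $x$ is a nonnegative multiple of a coordinate vector $e_f$.
\end{Assumption}

Theorem 1 of \cite{hfs} says that, under Assumption~\ref{as:ssc}, every optimal solution of \eqref{eq:det} equals $(C,E)$ up to a permutation of the topics.

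The assumption comes from nonnegative matrix factorization (NMF) \cite{hss} and volume minimization \cite{fu15,lin15}. It has since been used for other normalizations \cite{fu18}, for inscribed ellipsoids \cite{mvie}, and for volume maximization \cite{maxvol}. Quantitative versions give finite-sample bounds \cite{chen} and robustness to noise \cite{bgs}. All of these results require a whole factor to be scattered. Alternatives based on graph expansion \cite{expansion} or intersecting faces \cite{gezou} also constrain every component.

The closest work on identifying only some components is that of Gillis and Rajk\'o \cite{gr}, who study plain exact NMF. Their basic result identifies a column whose zero set has rank $F-1$, provided that the column itself appears in the data. Here that would mean a document about a single topic. We need no such document, and the topic weights may be confined to an arbitrarily small ball inside the simplex.

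\section{Identifiable Topic Mining with Unscattered Topics}

\subsection{Problem Formulation}

Let $L$ be the range of $P$, and let $\Q$ be the polytope of all PMFs in $L$. A matrix $\tilde C$ is feasible in \eqref{eq:det} exactly when its columns lie in $\Q$ and form a basis of $L$. In that case
\begin{equation}\label{eq:Einv}
\tilde E^{-1}=\tilde C^TP^\dagger\tilde C .
\end{equation}
Hence \eqref{eq:det} selects $F$ points of $\Q$ whose determinant, in any fixed coordinates on $L$, is largest in absolute value.

\begin{Assumption}[scattered subset]\label{as:sub}
A nonempty set $S=\{c_1,\dots,c_s\}\subseteq\Q$ is \textbf{scattered} if there is a linear map $\pi:L\to\R^s$ such that $\pi c_f=e_f$ for all $f$, and $\|\pi p\|_2<1$ for all $p\in\Q\setminus S$. We write $t=F-s$.
\end{Assumption}

The main case is that $S$ consists of the first $s$ topics and $\pi(Cx)=(x_1,\dots,x_s)$. Assumption~\ref{as:sub} is then Assumption~\ref{as:ssc} with $\|x\|_2$ replaced by the norm of the first $s$ coordinates. By duality, the inequality in Assumption~\ref{as:ssc} says that the cone generated by the rows of $C$ contains the $F$-dimensional unit ball centered at $\one$. The new inequality asks only for an $s$-dimensional slice of that ball. This slice does not touch the last $t$ coordinate hyperplanes, so the last $t$ topics need no zeros.

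We measure scattering with two norms. For $1/\sqrt2\le\sigma<1$, let $N_\sigma$ be the norm on $\R^s$ whose unit ball is the convex hull of the points $\pm e_f$ and the Euclidean ball of radius $\sigma$. This norm and its dual satisfy
\begin{equation}\label{eq:dual}
\|y\|_2\le N_\sigma(y)\le\|y\|_2/\sigma,\qquad N_\sigma^*(a)=\max\{\|a\|_\infty,\ \sigma\|a\|_2\}.
\end{equation}
Let $\nu$ be the norm on $L/\mathrm{span}(S)$ whose unit ball is the image of $\mathrm{conv}(\Q\cup-\Q)$. Thus $\nu(p)$ is a distance from $p$ to $\mathrm{span}(S)$, and it is at most $1$ on $\Q$. A scattered set has \emph{margins} $(\sigma,\gamma)$, where $0\le\gamma\le1$, if its map $\pi$ can be chosen so that
\begin{equation}\label{eq:margin}
N_\sigma(\pi p)+\gamma\,\nu(p)\le1\qquad\text{for all }p\in\Q .
\end{equation}
The margin $\sigma$ is modeled on the purity level of \cite{lin15} and the expanded scattering condition of \cite{bgs}. The margin $\gamma$ measures how well the other topics are separated from $S$. For example, $\gamma=1$ if $S$ is sufficiently scattered on its own and the other topics use different words. Having margins is not an additional hypothesis:

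\begin{Lemma}\label{lem:basic}
(a) The set of all $F$ topics is scattered if and only if Assumption~\ref{as:ssc} holds.

(b) Suppose that $\pi c_f=e_f$ for all $f$, and that each vertex $p\notin S$ of $\Q$ has $\|\pi p\|_2<1$ and $N_\sigma(\pi p)\le1-\gamma$. Then $S$ is scattered with margins $(\sigma,\gamma)$.

(c) Every scattered set has margins $(\sigma,\gamma)$ for some $\sigma<1$ and $\gamma>0$.
\end{Lemma}

We can now state the extension of the theorem of \cite{hfs}. The letter $K$ denotes absolute constants. All proofs are in the supplementary material.

\begin{Theorem}\label{thm:det}
Let $S$ be scattered with margins $(\sigma,\gamma)$, where $\gamma>0$, and let $(C_\star,E_\star)$ be any optimal solution of \eqref{eq:det}.

(a) If $\gamma>t/(t+1)$, every topic in $S$ is a column of $C_\star$.

(b) In all cases, at most $Kt^6/(\gamma(1-\sigma))^{14}$ topics in $S$ fail to be columns of $C_\star$.
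\end{Theorem}

\begin{Remark}
By \eqref{eq:Einv}, the entries of $E^{-1}$ indexed by recovered topics are also recovered. For $t=0$, Lemma~\ref{lem:basic} and Theorem~\ref{thm:det} therefore give exactly Theorem 1 of \cite{hfs}. For $t>0$, problem \eqref{eq:det} may have many optimal solutions, and $C$ need not be among them.
\end{Remark}

\subsection{Procedures with Optimal Loss}

The exponents in Theorem~\ref{thm:det}(b) are crude. We obtain the right order with two other procedures, each of which returns a feasible solution of \eqref{eq:det}.

\paragraph{LargestSet.}
Given $\sigma$, find a largest subset of $\Q$ that is scattered with margins $(\sigma,0)$. Complete it to a basis of $L$ with any points of $\Q$.

\paragraph{WeightedDet.}
Fix coordinates on $L$. Over all finite families of distinct points $x_i\in\Q$ with weights $\lambda_i>0$,
\begin{equation}\label{eq:design}
\text{maximize}\ \ \det\Big(\sum_i\lambda_ix_ix_i^T\Big)\quad\text{subject to}\quad\sum_i\lambda_i=F .
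\end{equation}
Then return a random set $I$ of $F$ of these points, chosen with probability proportional to $\det([x_i]_{i\in I})^2\prod_{i\in I}\lambda_i$.

\medskip
Problem \eqref{eq:design} reduces to \eqref{eq:det} if only $F$ points are allowed. It is the classical D-optimal design problem \cite{kw}. Nikolov \cite{nikolov} used randomized rounding of such designs to approximate largest simplices, and Lin \emph{et al.} \cite{mvie} used an extremal ellipsoid to identify fully scattered factors. The new point is that the rounded design returns individual topics exactly when other topics are not scattered.

\begin{Theorem}\label{thm:upper}
Let $S$ be scattered with margins $(\sigma,\gamma)$.

(a) If $S'\subseteq\Q$ is scattered with margins $(\sigma,0)$ and $t'=F-|S'|$, then
\[
|S\setminus S'|\le\frac{t+2t'}{1-\sigma^2}.
\]
In particular, LargestSet misses at most $3t/(1-\sigma^2)$ topics of $S$.

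(b) If $\gamma>0$, the expected number of topics of $S$ missed by WeightedDet is at most
\[
t(1-\gamma)^2\left(\frac{3}{\gamma^2}+\frac{\sigma^2}{1-\sigma^2}\right).
\]
\end{Theorem}

WeightedDet needs no knowledge of $t$, $\sigma$ or $\gamma$.

To state the converse, consider all procedures, possibly randomized, that receive $P,t,\sigma,\gamma$ and return $F$ PMFs. Let $\Loss(t,\sigma,\gamma)$ be the infimum, over these procedures, of the worst-case expected number of missed topics of $S$. The worst case is over all $V$ and $F$, all models, and all sets $S$ of $F-t$ topics that are scattered with margins $(\sigma,\gamma)$.

\begin{Theorem}\label{thm:minimax}
Let $t\ge1$ and $1/\sqrt2\le\sigma<1$. If $\gamma>t/(t+1)$, then $\Loss(t,\sigma,\gamma)=0$. If $0\le\gamma<t/(t+1)$, then
\[
\frac{t(1-\gamma)^2}{6}\ \le\ \Loss(t,\sigma,\gamma)\ \le\ \frac{12\,t(1-\gamma)^2}{1-\sigma^2}.
\]
Moreover,
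\[
\frac{t}{6(1-\sigma^2)}\ \le\ \Loss(t,\sigma,0)\ \le\ \frac{3t}{1-\sigma^2}.
\]
The lower bounds remain true if the procedure is given the distribution of $Cw$.
\end{Theorem}

Thus criterion \eqref{eq:det} already has the best possible threshold for recovering all of $S$, and higher-order moments cannot improve the worst-case orders above.

\section{Examples}

We describe two families covered by these theorems. In the first, an arbitrary sufficiently scattered matrix describes content, and the other topics vary a second attribute of each word, such as its grammatical form.

\begin{Prop}\label{prop:product}
Let $[c^0_1,\dots,c^0_s]$, $s\ge2$, be a sufficiently scattered matrix of PMFs with no zero row, and let $\bar c$ be the mean of its columns. Let $r,r_1,\dots,r_t$ be linearly independent PMFs on a second alphabet, with $r>0$. Consider the topics $c^0_f\otimes r$ and $\bar c\otimes r_j$. Then $S=\{c^0_f\otimes r\}$ is scattered with margins $(\sigma,1-\sqrt{2/s})$ for some $\sigma$. In particular, \eqref{eq:det} recovers all of $S$ when $s>2(t+1)^2$.
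\end{Prop}

This conclusion cannot be obtained by applying \cite{hfs} to some other factorization of $P$. Suppose that $t\ge1$ and that the PMFs in the span of $r,r_1,\dots,r_t$ form a set symmetric about $r$. Reflection about $r$ then maps each optimal solution to a different one, so no feasible $\tilde C$ is sufficiently scattered.

The second family adds background topics to the synthetic model of \cite{hfs}.

\begin{Prop}\label{prop:random}
Let $S$ consist of the normalized columns of a $V\times s$ matrix with independent entries, each zero with probability $1/2$ and otherwise exponential with mean $2$. Let the other topics be the columns of a fixed $Z\in\R^{V\times t}$. Suppose that there are $\delta\in(0,1]$ and $\beta\in[0,1]$ such that, for every $h\ne0$, at least $\delta V$ entries of $z=Zh$ are strictly below $\bar z-\beta\|z\|_\infty$, where $\bar z$ is the mean entry.

If $V\ge KF/\delta^2$, then with probability at least $1-1/V-e^{-F}$ the $F$ topics are linearly independent and $S$ is scattered with margins $(1/\sqrt2,0)$. Outside a further event of probability $Ve^{-s/32}$, it has margins $(1/\sqrt2,\beta/4)$.
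\end{Prop}

If $Z$ is obtained by normalizing independent uniform entries in $[1,2]$, its hypothesis holds with probability $1-O(1/V)$, with $\delta$ an absolute constant and $\beta$ of order $t^{-1/2}$. These background topics have no zeros, so Assumption~\ref{as:ssc} fails. Nevertheless, with high probability LargestSet returns all but $6t$ of the sparse topics as soon as $V\ge KF$.

\section{Conclusion}

Second moments identify most topics of a scattered subset even when the model as a whole is unidentifiable. The determinant criterion has the optimal threshold for recovering the entire subset. Below that threshold, the best possible loss for fixed $\sigma$ is of order $t(1-\gamma)^2$. Like the theorem that they extend, these results concern exact moments and global optima, and they make no claim of polynomial running time. We leave open the boundary case $\gamma=t/(t+1)$, the exact dependence on $\sigma$ when $\gamma>0$, and the true order of the loss of \eqref{eq:det} below the threshold.

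\begin{thebibliography}{99}\small
\bibitem{lda} D. Blei, A. Ng, and M. Jordan. Latent Dirichlet allocation. \emph{JMLR}, 2003.
\bibitem{agm} S. Arora, R. Ge, and A. Moitra. Learning topic models -- going beyond SVD. \emph{FOCS}, 2012.
\bibitem{arora13} S. Arora \emph{et al.} A practical algorithm for topic modeling with provable guarantees. \emph{ICML}, 2013.
\bibitem{hfs} K. Huang, X. Fu, and N. D. Sidiropoulos. Anchor-free correlated topic modeling: Identifiability and algorithm. \emph{NIPS}, 2016. arXiv:1611.05010.
\bibitem{bgs} G. Barbarino, N. Gillis, and S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.
\bibitem{hss} K. Huang, N. D. Sidiropoulos, and A. Swami. Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition. \emph{IEEE Trans. Signal Process.}, 2014.
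\bibitem{fu15} X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos. Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. \emph{IEEE Trans. Signal Process.}, 2015.
\bibitem{lin15} C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. \emph{IEEE Trans. Geosci. Remote Sens.}, 2015.
\bibitem{fu18} X. Fu, K. Huang, and N. D. Sidiropoulos. On identifiability of nonnegative matrix factorization. \emph{IEEE Signal Process. Lett.}, 2018.
\bibitem{mvie} C.-H. Lin, R. Wu, W.-K. Ma, C.-Y. Chi, and Y. Wang. Maximum volume inscribed ellipsoid: A new simplex-structured matrix factorization framework via facet enumeration and convex optimization. arXiv:1708.02883.
\bibitem{maxvol} O. Vu Thanh and N. Gillis. Maximum-volume nonnegative matrix factorization. arXiv:2602.04795.
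\bibitem{chen} Y. Chen, S. He, Y. Yang, and F. Liang. Learning topic models: Identifiability and finite-sample analysis. arXiv:2110.04232.
\bibitem{expansion} A. Anandkumar, D. Hsu, A. Javanmard, and S. Kakade. Learning topic models and latent Bayesian networks under expansion constraints. arXiv:1209.5350.
\bibitem{gezou} R. Ge and J. Zou. Intersecting faces: Non-negative matrix factorization with new guarantees. arXiv:1507.02189.
\bibitem{gr} N. Gillis and R. Rajk\'o. Partial identifiability for nonnegative matrix factorization. \emph{SIAM J. Matrix Anal. Appl.}, 44(1):27--52, 2023.
\bibitem{kw} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 1960.
\bibitem{nikolov} A. Nikolov. Randomized rounding for the largest simplex problem. \emph{STOC}, 2015.
\bibitem{gs} T. Griffiths and M. Steyvers. Finding scientific topics. \emph{PNAS}, 2004.
\bibitem{lprt} A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.}, 2005.
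\bibitem{hdp} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

Unmarked norms are Euclidean for vectors and spectral for matrices. In the proofs of Theorems~\ref{thm:det} and \ref{thm:upper}(b), we represent $p\in L$ by $x=(y,h)\in\R^s\times\R^t$. Here $y=\pi p$, and $h$ is the class of $p$ in some basis of $L/\mathrm{span}(S)$. This is a linear isomorphism that sends $c_f$ to $(e_f,0)$. The dual norm of $\nu$ is $\nu^*(b)=\max_{(y,h)\in\Q}|b^Th|$.

\section{Proof of Lemma~\ref{lem:basic}}

(a) For the full set, the only possible map is $\pi(Cx)=x$. Since $C$ has full column rank, a nonzero $x$ with $Cx\ge0$ has $\one^Tx=\one^TCx>0$. After scaling to $\one^Tx=1$, the two assumptions coincide.

(b) The left side of \eqref{eq:margin} is convex and is at most $1$ at every vertex, so \eqref{eq:margin} holds. Suppose $\|\pi p\|=1$, and write $p$ as a convex combination of vertices with positive coefficients. By strict convexity of the Euclidean ball, these vertices have the same image, of norm one. So they all equal one $c_f$.

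(c) There are finitely many vertices outside $S$, so their images have norm at most some $\rho<1$. Take $\sigma\in(\max\{\rho,1/\sqrt2\},1)$ and $\gamma=1-\rho/\sigma$, and apply \eqref{eq:dual} and (b). \QED

\section{Proof of Theorem~\ref{thm:det}}

Let $(y_j,h_j)$, $j=1,\dots,F$, be the columns of $C_\star$. Put $g_j=\nu(h_j)$ and $\delta_j=1-\|y_j\|$. Both lie in $[0,1]$, and $\gamma g_j\le\delta_j$. A column with $\delta_j=0$ belongs to $S$.

Let $\Delta>0$ be the largest absolute determinant formed by the $h$-parts of $t$ points of $\Q$, with $\Delta=1$ if $t=0$. Adding such points to $S$ gives a feasible basis with absolute determinant $\Delta$. By multilinearity, $|\det[h_j]_{j\in I}|\le\Delta\prod_{j\in I}g_j$ whenever $|I|=t$. Optimality and Laplace expansion therefore give
\begin{equation}\label{eq:laplace}
1\le\sum_{|I|=t}\big|\det[y_j]_{j\notin I}\big|\prod_{j\in I}g_j .
\end{equation}

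\paragraph{Part (a).}
By Hadamard's inequality, the right side of \eqref{eq:laplace} is at most
\[
\Phi=\sum_{|I|=t}\ \prod_{j\in I}g_j\prod_{j\notin I}(1-\gamma g_j).
\]
This expression is affine in each $g_j$. Hence $\Phi=\mathbb{E}\,\varphi(X)$, where $X$ is a sum of independent Bernoulli variables with means $g_j$, and
\[
\varphi(k)=\binom kt(1-\gamma)^{k-t}\quad(k\ge t),\qquad \varphi(k)=0\quad(k<t).
\]
We have $\varphi(t)=1$ and $\varphi(k+1)\le(t+1)(1-\gamma)\varphi(k)$ for $k\ge t$. Since $(t+1)(1-\gamma)<1$, it follows that $\varphi(k)<1$ for $k\ne t$. Thus $\Phi\ge1$ forces $X=t$ almost surely. So exactly $t$ of the $g_j$ equal $1$, and the others vanish. Only one term of \eqref{eq:laplace} survives, and Hadamard's inequality gives $\|y_j\|=1$ for the $s$ columns with $g_j=0$. These columns are distinct elements of $S$.

\paragraph{Part (b).}
By (a) we may assume $t\ge1$. Set
\[
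T=t\log\frac{2e^2}{\gamma},\qquad \omega=\frac2{1-\sigma}+\frac1\gamma,\qquad \theta=\frac{1-\sigma}8,\qquad \epsilon=\frac{\theta^2}{2T\omega^2}.
\]

\emph{Step 1: a column with small $\delta_j$ is near a signed coordinate vector.}
Write $y_j=v+w$ with $\|v\|_1+\|w\|/\sigma\le1$. Put $\alpha=\|v\|_\infty$ and $\beta=1-\|v\|_1\le1-\alpha$. Then
\[
\|y_j\|\le\sqrt{\alpha(1-\beta)}+\beta\sigma\le\frac{1+\alpha}2+\beta\Big(\sigma-\frac12\Big)\le1-(1-\alpha)(1-\sigma).
\]
Let $\hat e_j$ be the signed coordinate vector at a largest entry of $v$ in absolute value. Then $\|y_j-\hat e_j\|\le2(1-\alpha)$, so
\begin{equation}\label{eq:near}
\|y_j-\hat e_j\|\le\frac{2\delta_j}{1-\sigma},\qquad \|y_j-\hat e_j\|+g_j\le\omega\delta_j .
\end{equation}

\emph{Step 2: most columns are near distinct coordinate vectors.}
Let $J_0=\{j:\delta_j\le\epsilon\}$. Let $J\subseteq J_0$ be a maximal subset on which the $\hat e_j$ use distinct coordinates. Put $q=|J_0|-|J|$ and $D=\sum_j\delta_j$.

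In a minor $[y_j]_{j\notin I}$, group the columns from $J_0$ by coordinate and choose one representative per group. At least $q-t$ of these columns are not representatives. Adding or subtracting its representative reduces the norm of such a column to at most $2\omega\epsilon\le(1-\delta_j)/e$. Hadamard's inequality now bounds the minor by
\[
e^{t-q}\prod_{j\notin I}(1-\delta_j)\le e^{2t-q-D}.
\]
Also, $\sum_I\prod_{j\in I}g_j\le(D/\gamma)^t/t!\le(2/\gamma)^te^{D/2}$. Substituting in \eqref{eq:laplace} gives $q+D/2\le T$. Consequently, $m=F-|J|$ satisfies
\begin{equation}\label{eq:m}
1\le m\le\frac{2T}\epsilon+T,\qquad\text{and}\qquad \sum_{j\in J}\omega^2\delta_j^2\le\omega^2\epsilon D\le\theta^2 .
\end{equation}

\emph{Step 3: most of these columns are exact.}
If $J$ is empty, at most $m$ topics are missed. Otherwise put $Y=[y_j]_{j\in J}$, $\hat Y=[\hat e_j]_{j\in J}$, and $U=\hat Y(Y^T\hat Y)^{-1}$. The columns of $\hat Y$ are orthonormal and $\|Y-\hat Y\|\le\theta$. Hence $U$ is well defined, $U^TY=I$, and $\|U-\hat Y\|\le2\theta$. Denote its columns by $u_j$.

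Let $a_k^Ty+b_k^Th$ be the $k$th coordinate of $(y,h)$ in the basis $C_\star$. By Cramer's rule and optimality, it has absolute value at most $1$ on $\Q$. Therefore $\|a_k\|_\infty\le1$ and $\nu^*(b_k)\le1+\|a_k\|$. For $k\notin J$ and $j\in J$ we have $a_k^Ty_j+b_k^Th_j=0$, so \eqref{eq:near} gives
\[
|a_k^T\hat e_j|\le(1+\|a_k\|)\,\omega\delta_j .
\]
This controls all but at most $m$ entries of $a_k$. By \eqref{eq:m}, $\|a_k\|\le\sqrt m+\theta(1+\|a_k\|)$, and hence $1+\|a_k\|\le3\sqrt m$.

Expanding $(\hat e_j,0)$ in the basis $C_\star$ gives $\hat e_j=\sum_k(a_k^T\hat e_j)y_k$. Taking the inner product with $u_j$,
\[
u_j^T\hat e_j\le1+3\sqrt m\,\omega\delta_j\sum_{k\notin J}|u_j^Ty_k| .
\]
On the other hand, \eqref{eq:near} gives
\[
u_j^T\hat e_j=1+u_j^T(\hat e_j-y_j)\ge1+\delta_j-2\theta\,\frac{2\delta_j}{1-\sigma}=1+\frac{\delta_j}2 .
\]
If $\delta_j>0$, these two bounds and Cauchy--Schwarz imply $\sum_{k\notin J}(u_j^Ty_k)^2\ge1/(36m^2\omega^2)$. The sum of the left side over $j\in J$ is at most $m\|U\|^2\le4m$. So at most $144m^3\omega^2$ indices in $J$ have $\delta_j>0$, and at most $m+144m^3\omega^2$ topics of $S$ are missed.

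Finally, put $\tau=\gamma(1-\sigma)$. Then $\omega\le3/\tau$ and $T/\theta\le24t/\tau$, so $m=O(t^2/\tau^4)$. The loss is $O(t^6/\tau^{14})$. \QED

\section{Proof of Theorem~\ref{thm:upper}}

\paragraph{Part (a).}
Let $S'=\{c'_1,\dots,c'_{s'}\}$ have map $\pi'$. Define
\[
A=[\pi'c_1,\dots,\pi'c_s],\qquad B=[\pi c'_1,\dots,\pi c'_{s'}].
\]
All columns of $A$ and $B$ have $N_\sigma$-norm at most $1$. The map $p\mapsto p-\sum_j(\pi'p)_jc'_j$ has rank $t'$ on $L$, and $I_s-BA$ factors through it. Let $\Pi$ be the orthogonal projector whose kernel is the range of $I_s-BA$. Then $\Pi BA=\Pi$, and the numbers $\epsilon_f=1-\Pi_{ff}\in[0,1]$ have sum at most $t'$.

Put $u_f=B^T\Pi e_f$ and $\phi_f=\|u_f\|^2-1+2\epsilon_f$. We have
\begin{equation}\label{eq:ua}
u_f^TAe_f=1-\epsilon_f .
\end{equation}
Hence $\|u_f\|\ge1-\epsilon_f$, and so $\phi_f\ge0$. Moreover,
\[
\sum_f\phi_f\le\|B\|_{\rm Frob}^2-s+2t'\le s'-s+2t'=t+t' .
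\]
It now suffices to show that $\epsilon_f+\phi_f\ge1-\sigma^2$ whenever $c_f\notin S'$.

Suppose $c_f\notin S'$ and $\epsilon_f<1-\sigma^2\le1/2$. The vector $\Pi e_f$ has $f$th entry $1-\epsilon_f$ and norm $\sqrt{1-\epsilon_f}$. Its other entries have absolute value at most $\sqrt{\epsilon_f(1-\epsilon_f)}<1-\epsilon_f$, and $\sigma\|\Pi e_f\|<1-\epsilon_f$. Therefore $|y^T\Pi e_f|<1-\epsilon_f$ for every $y\ne\pm e_f$ with $N_\sigma(y)\le1$.

No column of $B$ equals $\pm e_f$, because Assumption~\ref{as:sub} would then put $c_f$ in $S'$. Thus $\|u_f\|_\infty<1-\epsilon_f$. But \eqref{eq:ua} gives $N_\sigma^*(u_f)\ge1-\epsilon_f$, so \eqref{eq:dual} forces $\sigma\|u_f\|\ge1-\epsilon_f$. It follows that
\[
\phi_f\ge\frac{(1-\epsilon_f)^2}{\sigma^2}-2(1-\epsilon_f)+1=\Big(\frac{1-\epsilon_f}\sigma-\sigma\Big)^2+1-\sigma^2\ge1-\sigma^2 .
\]
This proves the bound. For LargestSet, $t'\le t$.

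\paragraph{Part (b).}
The maximum in \eqref{eq:design} is attained, since the convex hull of $\{xx^T:x\in\Q\}$ is compact. Let $M=\sum_i\lambda_ix_ix_i^T\succ0$ be optimal. Differentiating $\log\det$ from $M$ toward $Fxx^T$ gives the Kiefer--Wolfowitz condition $x^TM^{-1}x\le1$ on $\Q$. Equality holds at each $x_i$, because $\sum_i\lambda_ix_i^TM^{-1}x_i=F$. By Cauchy--Binet, $x_i$ is returned with probability
\[
1-\det(M-\lambda_ix_ix_i^T)/\det M=\lambda_i .
\]

Write $x_i=(y_i,h_i)$, and choose the basis of the quotient so that $\sum_i\lambda_ih_ih_i^T=I_t$. Put $G=\sum_i\lambda_iy_ih_i^T$ and $\Sigma=\sum_i\lambda_iy_iy_i^T-GG^T\succ0$. The optimality condition reads
\begin{equation}\label{eq:kw}
(y-Gh)^T\Sigma^{-1}(y-Gh)+\|h\|^2\le1\qquad\text{on }\Q .
\end{equation}
In particular, $\|h\|\le\nu(h)$ and $\nu^*(b)\le\|b\|$ for all $h$ and $b$. Applying \eqref{eq:kw} at the points $(e_f,0)$ gives $\mathrm{tr}\,\Sigma^{-1}\le s$.

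Write $M^{-1}x_i=(a_i,b_i)$. Block inversion gives $b_i=h_i-G^Ta_i$. The upper left blocks of $M^{-1}MM^{-1}$ and $M^{-1}M$ give
\begin{equation}\label{eq:mom}
\sum_i\lambda_ia_ia_i^T=\Sigma^{-1},\qquad\sum_i\lambda_ia_iy_i^T=I_s .
\end{equation}
Let $\eta_i=\|h_i\|\in[0,1]$, so that $\sum_i\lambda_i\eta_i^2=t$ and $N_\sigma(y_i)\le1-\gamma\eta_i$. Call $i$ \emph{bad} if $x_i\notin S$. The expected loss is
\begin{equation}\label{eq:loss}
s-\Big(F-\sum_{i\text{ bad}}\lambda_i\Big)=\sum_{i\text{ bad}}\lambda_i(1-\eta_i^2).
\end{equation}
We charge this loss to the quantities
\[
\kappa_i=1+\|a_i\|^2-2a_i^Ty_i-\gamma(2-\gamma)\eta_i^2 .
\]
From \eqref{eq:mom} and $\|y_i\|\le1-\gamma\eta_i$ we obtain
\begin{equation}\label{eq:budget}
\sum_i\lambda_i\kappa_i\le t(1-\gamma)^2,\qquad \kappa_i\ge\|a_i-y_i\|^2+2\gamma\eta_i(1-\eta_i)\ge0 .
\end{equation}

Distinct PMFs are not parallel. So, for bad $i$, strict Cauchy--Schwarz gives $|x_i^TM^{-1}(e_f,0)|<1$ for every $f$; that is, $\|a_i\|_\infty<1$. By \eqref{eq:dual} and \eqref{eq:margin},
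\[
1=a_i^Ty_i+b_i^Th_i\le\max\{\|a_i\|_\infty,\ \sigma\|a_i\|,\ \nu^*(b_i)/\gamma\}.
\]
Every bad index therefore falls into one of the following two cases.

\emph{Case 1: $\sigma\|a_i\|\ge1$.}
Here $a_i^Ty_i\le\sigma\|a_i\|(1-\gamma\eta_i)\le\sigma\|a_i\|-\gamma\eta_i$, so
\[
\kappa_i\ge1+\|a_i\|^2-2\sigma\|a_i\|\ge\sigma^{-2}-1 .
\]
By \eqref{eq:budget}, these indices contribute at most $t(1-\gamma)^2\sigma^2/(1-\sigma^2)$ to \eqref{eq:loss}.

\emph{Case 2: $\nu^*(b_i)\ge\gamma$.}
For all indices, put $\zeta_i=\nu^*(G^Ta_i)$. In the present case $\zeta_i\ge\gamma-\eta_i$, which implies
\begin{equation}\label{eq:case2}
\gamma^2(1-\eta_i^2)\le\zeta_i^2+2\gamma\eta_i(1-\eta_i).
\end{equation}
Indeed, if $\eta_i\le\gamma$, the right side exceeds the left by at least $\eta_i^2(1-\gamma)^2$. If $\eta_i\ge\gamma$, use $\gamma(1+\eta_i)\le2\eta_i$.

It remains to bound $\sum_i\lambda_i\zeta_i^2$. Writing $Gh=y-(y-Gh)$ and using \eqref{eq:kw}, we get $\nu^*(G^Tv)\le\|v\|+\|\Sigma^{1/2}v\|$ for every $v$. Put $w_i=\Sigma^{1/2}a_i$ and $v_i=a_i-w_i=(\Sigma^{-1/2}-I)w_i$. Then $\sum_i\lambda_iw_iw_i^T=I_s$ and
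\[
\zeta_i\le\|G^Tw_i\|+\|v_i\|+\|\Sigma^{1/2}v_i\| .
\]
Consequently,
\begin{align*}
\sum_i\lambda_i\zeta_i^2
&\le3\big(\|G\|_{\rm Frob}^2+\|\Sigma^{-1/2}-I\|_{\rm Frob}^2+\|I-\Sigma^{1/2}\|_{\rm Frob}^2\big)\\
&\le3\big(\|G\|_{\rm Frob}^2+\|\Sigma^{-1/2}-\Sigma^{1/2}\|_{\rm Frob}^2\big)
=3\sum_i\lambda_i\|a_i-y_i\|^2 .
\end{align*}
The second inequality holds because $\mu^{-1/2}-1$ and $1-\mu^{1/2}$ have the same sign for every $\mu>0$. The equality follows from \eqref{eq:mom}. By \eqref{eq:budget} and \eqref{eq:case2}, Case 2 contributes at most $3t(1-\gamma)^2/\gamma^2$ to \eqref{eq:loss}. \QED

\section{Proof of Theorem~\ref{thm:minimax}}

The zero-loss statement is Theorem~\ref{thm:det}(a). The other upper bounds follow from Theorem~\ref{thm:upper}(a) when $\gamma\le1/2$, and from Theorem~\ref{thm:upper}(b) when $\gamma\ge1/2$. For the lower bounds we construct polytopes with several scattered sets.

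\paragraph{Indistinguishable models.}
Suppose that $L$ is spanned by its polytope $\Q$ of PMFs, and that we are given finitely many scattered sets of size $s=F-t$. We claim that they extend to topic models with the same distribution of $Cw$.

Choose $p_0$ in the relative interior of $\Q$ and outside the spans of all these sets. Fix one set $S$. For small $\epsilon>0$, the point $q=(p_0-\epsilon\sum_fc_f)/(1-s\epsilon)$ is also in the relative interior and outside $\mathrm{span}(S)$. Extend $S\cup\{q\}$ to a basis of $L$ by vectors $d_1,\dots,d_{t-1}$ whose entries sum to zero, and put $d_t=-\sum_{j<t}d_j$. For small $\epsilon'>0$, the set $S$ and the PMFs $q+\epsilon'd_j$ form a basis in which $p_0$ has positive coordinates. Take this basis as $C$.

A small ball around $p_0$ in the affine hull of $\Q$ lies in all the resulting topic simplices. In every model, let $Cw$ be uniform on this ball. The common second moment has rank $F$, which proves the claim. Thus, if $S$ is drawn at random from the given sets, the output of any procedure is independent of $S$.

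We will combine examples by placing them on disjoint vocabularies. The vertices of the combined polytope are those of the blocks. Taking the direct sum of the maps $\pi$ preserves the hypotheses of Lemma~\ref{lem:basic}(b), and the values of $t$ add.

\paragraph{The bound $t(1-\gamma)^2/6$.}
We use horizontal and vertical bars, a standard synthetic example for topic models \cite{gs}. Let $m\le t$ be the least positive integer with $\gamma<m/(m+1)$. Then $1-\gamma\le1/m$.

For $l\ge m$, take as vocabulary a grid with $l+2$ rows and $n$ columns. Let $r_0,\dots,r_{l+1}$ be the uniform PMFs on the rows, and $c_1,\dots,c_n$ those on the columns. Up to scaling, their only linear relation is $\sum_jr_j=\frac{l+2}n\sum_fc_f$, so their span has dimension $n+l+1$. An array $(\alpha_j+\beta_f)$ is nonnegative exactly when $\min\alpha+\min\beta\ge0$. Shifting a constant between $\alpha$ and $\beta$ makes both nonnegative, so $\Q$ is the convex hull of the bars.

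For any $i$, let $S=\{r_i,c_1,\dots,c_n\}$, whose size is $l$ less than the dimension. Define
\[
\pi r_i=e_0,\qquad\pi c_f=e_f,\qquad\pi r_j=-\frac{e_0}{l+1}+\frac{l+2}{(l+1)n}\sum_{f=1}^ne_f\quad(j\ne i).
\]
This respects the linear relation. For $j\ne i$ and large $n$,
\[
N_\sigma(\pi r_j)\le\frac1{l+1}+\frac2{\sigma\sqrt n}<1-\gamma .
\]
By Lemma~\ref{lem:basic}(b), $S$ is scattered with margins $(\sigma,\gamma)$.

Combine $k=\lfloor t/m\rfloor\ge t/(2m)$ such blocks, with values $l\in[m,2m-1]$ that sum to $t$. Choose $i$ uniformly in each block. There are $F+k$ bars, and each belongs to $S$ with probability at least $1/(3m)$. Any output omits at least $k$ bars. Its expected loss is therefore at least $k/(3m)\ge t/(6m^2)\ge t(1-\gamma)^2/6$.

\paragraph{The bound $t/(6(1-\sigma^2))$.}
Let $n=\lfloor1/(1-\sigma^2)\rfloor\ge2$. Take $n$ ordinary words and two marker words, labeled $0$ and $1$. Let $p_{f,b}$ give mass $1/2$ to ordinary word $f$ and mass $1/2$ to marker $b$. These PMFs span the $(n+1)$-dimensional space of vectors with equal total mass on the two groups of words. They are the $2n$ vertices of its polytope.

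For either $b$, let $S=\{p_{f,b}:f\le n\}$, and put $\pi p_{f,b}=e_f$ and $\pi p_{f,1-b}=e_f-\one/n$. This defines a linear map, because $p_{f,1-b}-p_{f,b}$ does not depend on $f$ and lies outside $\mathrm{span}(S)$. Since $\|e_f-\one/n\|^2=1-1/n\le\sigma^2$, the set $S$ is scattered with margins $(\sigma,0)$.

Combine $t$ blocks and choose $b$ uniformly in each. Any output omits at least $(n-1)t$ vertices, each of which is in $S$ with probability $1/2$. The expected loss is at least $(n-1)t/2\ge(n+1)t/6\ge t/(6(1-\sigma^2))$. \QED

\section{Proof of Proposition~\ref{prop:product}}

The matrix $C^0=[c^0_1,\dots,c^0_s]$ has full column rank: if $C^0x=0$, then $\|x\|\le\one^Tx=0$. Hence the $s+t$ topics are linearly independent. By Lemma~\ref{lem:basic}, there is a $\sigma$ such that $N_\sigma(x)\le1$ whenever $C^0x$ is a PMF. Define $\pi(c^0_f\otimes r)=e_f$ and $\pi(\bar c\otimes r_j)=\one/s$. Then $\pi(\bar c\otimes w)=\one/s$ for every PMF $w$ in the span of $r,r_1,\dots,r_t$.

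An element $u\otimes r+\bar c\otimes w$ of $L$ is nonnegative exactly when $\min(u/\bar c)+\min(w/r)\ge0$, with entrywise ratios. Shifting a multiple of $\bar c\otimes r$ between the two terms makes both nonnegative. So every $p\in\Q$ has the form
\[
p=\alpha\,(C^0x)\otimes r+(1-\alpha)\,\bar c\otimes w,
\]
where $\alpha\in[0,1]$ and $C^0x$ and $w$ are PMFs. Then $\pi p=\alpha x+(1-\alpha)\one/s$, which has norm less than one unless $p\in S$. Also, $N_\sigma(\pi p)\le\alpha+(1-\alpha)\sqrt{2/s}$ and $\nu(p)\le1-\alpha$. This gives \eqref{eq:margin}. The last assertion follows from Theorem~\ref{thm:det}(a). \QED

\section{Proof of Proposition~\ref{prop:random}}

Let $\xi_v\in\R^s$ be the rows before normalization, and let $\xi$ denote a generic row. Each entry has mean $1$, second moment $4$, and fourth central moment $117$. Hence every centered linear combination $X$ of entries satisfies $\mathbb{E}X^4\le13(\mathbb{E}X^2)^2$. H\"older's inequality gives $\mathbb{E}|X|\ge(\mathbb{E}X^2/13)^{1/2}$, and Cauchy--Schwarz gives $\mathbb{E}|X|/2\le(\mathbb{E}X^2\Pr\{X\le0\})^{1/2}$. Thus $\Pr\{X\le0\}\ge1/52$.

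\paragraph{One row.}
Let $\mathcal U=\{u\ge0:\|u-\one\|\le3\}$. We claim that, for an absolute constant $\rho_0>0$,
\begin{equation}\label{eq:small}
\Pr\Big\{\xi^Tx\le\min_{u\in\mathcal U}u^Tx\Big\}\ge\rho_0\qquad\text{for every }x .
\end{equation}
Estimates of this type are familiar from the study of random polytopes \cite{lprt}. Take a minimizer $u$. Replace each entry $u_f<1/2$ by $0$ if $x_f\ge0$, and by $1$ otherwise. This does not increase $u^Tx$, and now $\|u-\one\|\le6$.

Multiply the $f$th entry of $\xi$ by $u_f$, for each $f$. The Kullback--Leibler divergence of the new law of that entry from the old one is $\log2$ if $u_f=0$, and $(u_f-1-\log u_f)/2$ otherwise. Both are at most $(u_f-1)^2$, so the total divergence is at most $36$. The event $\{\xi^Tx\le u^Tx\}$ has probability at least $1/52$ under the new law. By the data processing inequality, its original probability $\rho$ satisfies $\frac1{52}\log(1/\rho)\le36+\log2$. This proves \eqref{eq:small}.

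\paragraph{All directions at once.}
We use the uniform deviation bound for halfspaces \cite[Section~8.3]{hdp}. For $V$ independent points in $\R^F$, consider the largest difference, over all open and closed halfspaces, between the fraction of points in the halfspace and its expectation. This difference has mean $O(\sqrt{F/V})$; the symmetrization proof does not require identical distributions. By the bounded differences inequality, it exceeds its mean by $\epsilon$ with probability at most $e^{-2V\epsilon^2}$.

Apply this to the points $(\xi_v,Z(v,:))$. For large $K$, all the differences are below $\rho_0\delta$ with probability at least $1-e^{-F}$. By \eqref{eq:small} and the hypothesis on $Z$, for every $x$ and every $z=VZh$ some word $v$ then satisfies
\begin{equation}\label{eq:word}
\xi_v^Tx+z_v\le\min_{u\in\mathcal U}u^Tx+\bar z-\beta\|z\|_\infty,
\end{equation}
with strict inequality if $h\ne0$.

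Let $\mu=\frac1V\sum_v\xi_v$. The variable $\|\mu-\one\|^2$ has mean $3s/V$ and variance at most $117s/V^2$. For large $K$, Chebyshev's inequality gives $\|\mu-\one\|\le1/2$ with probability at least $1-1/V$.

\paragraph{Scattering.}
Let $\sigma=1/\sqrt2$ and $p=\sum_fy_fc_f+Zh\ge0$. With $x_f=y_f/\mu_f$ we have $Vp_v=\xi_v^Tx+z_v$ and $\one^Tp=\one^Ty+\bar z$. Choose $a$ with $N_\sigma^*(a)\le1$ and $a^Ty=N_\sigma(y)$. The vector with entries $u_f=\mu_f(1-a_f)$ is nonnegative and satisfies $\|u-\one\|\le1+\sqrt2$, so it lies in $\mathcal U$. Since $u^Tx=\one^Ty-N_\sigma(y)$, inequality \eqref{eq:word} yields
\begin{equation}\label{eq:final}
N_\sigma(y)+\beta\|z\|_\infty\le\one^Tp,\qquad\text{strictly if }h\ne0 .
\end{equation}
Taking $p=0$ shows that the topics are linearly independent, so we may set $\pi p=y$. If $p\in\Q$ and $\|y\|=1$, then \eqref{eq:final} forces $h=0$ and $y=\pm e_f$. The sign is positive because $\one^Ty=1$. Thus $S$ is scattered with margins $(\sigma,0)$.

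The lower-tail bound for sums of nonnegative variables gives
\[
\Pr\{\one^T\xi_v<s/2\}\le\exp\Big(-\frac{(s/2)^2}{2\cdot4s}\Big)=e^{-s/32}.
\]
Suppose that all row sums are at least $s/2$. The vector with entries $(z_v+2\|z\|_\infty\one^T\xi_v/s)/V$ is then a nonnegative element of $L$. It is congruent to $p$ modulo $\mathrm{span}(S)$, and its total mass is at most $4\|z\|_\infty$. Hence $\nu(p)\le4\|z\|_\infty$, and \eqref{eq:final} gives the margin $\gamma=\beta/4$. \QED

\paragraph{Dense background topics.}
Finally, let the rows $r_v$ of $Z$ before normalization be independent and uniform on $[1,2]^t$. Normalization only rescales $h$. For a unit vector $h$, the variable $X=(r_v-\frac32\one)^Th$ is symmetric, with variance $1/12$ and $\mathbb{E}X^4\le3(\mathbb{E}X^2)^2$. The Paley--Zygmund inequality gives $\Pr\{X\le-c\}\ge c$ for an absolute constant $c>0$.

For $V\ge Kt$, the halfspace bound and Chebyshev's inequality show that two events hold with probability $1-O(1/V)$. First, for every unit $h$, at least $cV/2$ rows have $X\le-c$. Second, the mean row is within $c/2$ of $\frac32\one$. Since $|r_v^Th|\le2\sqrt t$, the hypothesis of Proposition~\ref{prop:random} then holds with $\delta=c/2$ and $\beta=c/(5\sqrt t)$.

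\end{document}
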